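# The Limits of Variance Reduction by Expected Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much variance reduction can be guaranteed by integrating over actions, the idea behind *expected policy gradients* (EPG). Consider an isotropic Gaussian policy with $d$ action dimensions, a quadric critic and trajectories of $T$ steps, and let $q=(d+1)/(d+2)$. We give an estimator whose variance is at most $1-q^T$ times that of *stochastic policy gradients* (SPG) in every MDP, and prove that no unbiased estimator can guarantee a smaller factor. Contrary to a published lemma, EPG itself can have higher variance than SPG, by a factor of order $q^{-T}$. It is guaranteed to help up to $T\approx d/2$ and no further, and we find its exact worst-case ratio as $T$ and $d$ grow together. Finally, we show that any unbiased single-trajectory estimator that beats SPG by a constant factor on a certain trivial problem is exponentially worse than SPG on another.

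## Introduction

*Policy gradient* methods (Sutton et al. 2000) improve a policy using gradient estimates collected along trajectories. Much of the noise in these estimates comes from the random choice of actions, especially when actions have many dimensions.

This noise appears easy to remove, because the policy and the critic are both known. *Stochastic policy gradients* (SPG) evaluate the critic at the sampled action, whereas *expected policy gradients* (EPG) integrate over all actions (Ciosek and Whiteson 2018). Lemma 3 of that paper states that, under a mild non-degeneracy condition, EPG always has the lower variance. Later work repeats this conclusion (Nauman and Cygan 2023).

The lemma does not say how large the reduction is, or whether another estimator could guarantee more. It is also false. A sampled action affects both the current term of the estimate and the states visited later. These two effects can cancel, and integrating out the first leaves the second exposed.

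In this paper, we find the best guarantee that can replace the lemma. It is attained by *tapered policy gradients* (TPG), which remove all of the action noise in the last step and a geometrically smaller share in each earlier step. We prove a matching lower bound for every horizon, action dimension and number of trajectories. The bound holds even when the critic is exact and the dynamics are known.

We also determine when EPG itself helps. For isotropic Gaussian policies and quadric critics, the threshold is $T=d/2+O(\log d)$ in episodic problems and $\gamma^2=(d+1)/(d+5)$ in stationary discounted ones. Over long episodes, EPG can be exponentially worse than SPG. We show that this risk is shared by every unbiased single-trajectory estimator that keeps a constant part of EPG's gain on easy problems.

## Background

A *problem* consists of a Markov decision process (MDP) with discount $\gamma\in(0,1]$, a policy $\pi$ with parameters $\theta$, a critic $\hat Q$ and a baseline $b$. Unless stated otherwise, trajectories have steps $t=0,\dots,T-1$ and the state includes the time. Let $\mathcal F_t$ be the history up to and including $s_t$. Define

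$$
g_t=\gamma^t\,\nabla\log\pi(a_t\mid s_t)\big(\hat Q(s_t,a_t)+b(s_t)\big),\qquad I_t=\mathbb E[g_t\mid\mathcal F_t],\qquad e_t=g_t-I_t .
$$

We assume that $g_t$ is square-integrable. The integral $I_t$ depends only on the policy and critic at $s_t$, so the *action noise* $e_t$ is observable. The two standard estimators are

$$
G_{\rm SPG}=\sum_t g_t,\qquad G_{\rm EPG}=\sum_t I_t .
$$

They have the same mean $\mu$. When the critic is exact, the policy gradient theorem identifies $\mu$ with the gradient $\nabla J$ of the expected return. We call an estimator *unbiased* if its mean is $\mu$.

We write $|\cdot|$ for the Euclidean norm. For random vectors, we write $\langle A,B\rangle=\mathbb E[A\cdot B]$, $\|A\|^2=\langle A,A\rangle$ and $\mathbb V[A]=\|A-\mathbb EA\|^2$. We repeatedly use the fact that $e_t$ is orthogonal to every square-integrable $\mathcal F_t$-measurable vector. In particular,

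$$
\mathbb V[G_{\rm SPG}]-\mathbb V[G_{\rm EPG}]=\sum_t\|e_t\|^2+2\sum_{t<j}\langle e_t,I_j\rangle. \tag{1}
$$

The proof of Lemma 3 of Ciosek and Whiteson uses a second-moment Bellman equation that treats $g_t$ and $s_{t+1}$ as independent given $s_t$. Since both depend on $a_t$, this drops the last sum in (1).

The importance of correlations across time is known. Cheng, Yan and Boots (2019) design control variates around them, and Nauman and Cygan (2023) include them in a variance decomposition. Huang and Jiang (2020) give a Cramér–Rao bound for tree MDPs, which their estimator attains when supplied with both $Q$ and $\nabla_\theta Q$. Pan, Draye and Schölkopf (2026) show that exact critics minimise the covariance of a single time step's term in a trajectory-wise estimator.

Two kinds of counterexample are closest to ours. Zhao, Zhang and Wang (2026) show that exact values need not be the best control variates for a sum of correlated gradient terms. In Markov chain Monte Carlo, conditioning each term separately can increase variance (Geyer 1995; Delmas and Jourdain 2009). To our knowledge, no earlier work gives the optimal guarantee relative to SPG or the range in which EPG is safe.

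## Tapered Policy Gradients

This section defines the estimator that attains our lower bound.

### Main Algorithm

Ciosek and Whiteson assume that the action noise is nonzero. We make that assumption quantitative.

**Definition 1 (Noise Ratio).** For $\kappa>0$, the class $\mathcal P(T,\kappa)$ consists of all $T$-step problems with $\|e_t\|^2\ge\kappa\|I_t\|^2$ for every $t$. We write

$$
q=\frac{\kappa}{\kappa+1},\qquad \rho=1-q^T .
$$

The TPG estimator is

$$
G_{\rm TPG}=G_{\rm SPG}-C,\qquad C=\sum_{t=0}^{T-1}q^{T-1-t}e_t. \tag{2}
$$

It is unbiased because each $e_t$ has mean zero. Algorithm 1 computes it with the same integrals as EPG and does not need to know $T$ in advance.

**Algorithm 1** (Tapered Policy Gradients)

1. Set $G\leftarrow0$ and $C\leftarrow0$.
2. At each step, compute $g_t$ and $I_t$. Set $G\leftarrow G+g_t$ and $C\leftarrow qC+g_t-I_t$.
3. Return $G-C$.

### Relationship to Other Methods

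Setting $q=1$ in (2) gives EPG, also studied as Mean Actor Critic (Asadi et al. 2017) and as the all-action estimator (Petit et al. 2019). Applying only part of an analytic control variate is a familiar idea, used for example in Q-Prop (Gu et al. 2017). What is new in (2) is the schedule of weights, which is fixed in advance and gives a guarantee for all dynamics.

### Gaussian Policies

Suppose that $a=m_\theta(s)+\Sigma_s^{1/2}z$ with $z\sim\mathcal N(0,\mathrm{Id}_d)$. As in the Gaussian algorithm of Ciosek and Whiteson, only the mean is differentiated. The score is then $L_sz$, where $L_s=\nabla m_\theta(s)\Sigma_s^{-1/2}$. We call the policy *isotropic* if $L_s^\top L_s$ is a multiple of the identity at every state.

For Gaussian policies, $\kappa$ need not be estimated. Lemma 1 shows that with a quadric critic we can always take $\kappa=2$, and $\kappa=d+1$ if the policy is isotropic.

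## Analysis

We first prove the guarantee for TPG and show that it cannot be improved. We then examine EPG and other estimators that aim for larger gains.

### General Variance Reduction Theorem

Our first result needs neither a Gaussian policy nor an accurate critic.

**Theorem 1 (General Variance Reduction).** *For every problem in $\mathcal P(T,\kappa)$,*

$$
\mathbb V[G_{\rm TPG}]+(1-\rho)|\mu|^2\le\rho\,\mathbb V[G_{\rm SPG}].
$$

*Proof.* Let $y_t=1-q^t$ and $w_t=q^{-(t+1)}$. Define

$$
U_t=\sum_{j<t}(g_j-w_je_j),\qquad \sigma_t=\sum_{j<t}w_j^2\|e_j\|^2 .
$$

We show by induction that $\|U_t\|^2\le y_t\sigma_t$. Both sides vanish at $t=0$.

Since $(y_{t+1}-y_t)w_t=1/\kappa$, Definition 1 gives $\|I_t\|^2\le(y_{t+1}-y_t)w_t\|e_t\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|U_t+I_t\|^2\le\Big(\sqrt{y_t\sigma_t}+\sqrt{(y_{t+1}-y_t)w_t\|e_t\|^2}\Big)^2\le y_{t+1}\big(\sigma_t+w_t\|e_t\|^2\big).
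$$

Now $U_{t+1}=(U_t+I_t)-(w_t-1)e_t$ is an orthogonal sum, and $(w_t-1)^2=y_{t+1}w_t(w_t-1)$. Hence $\|U_{t+1}\|^2\le y_{t+1}(\sigma_t+w_t^2\|e_t\|^2)$, which completes the induction.

At $t=T$, the inequality reads

$$
\Big\|G_{\rm SPG}-\frac{C}{1-\rho}\Big\|^2\le\frac{\rho\,\|C\|^2}{(1-\rho)^2}.
$$

Expanding it gives $(1-\rho)\|G_{\rm SPG}\|^2-2\langle G_{\rm SPG},C\rangle+\|C\|^2\le0$, that is, $\|G_{\rm TPG}\|^2\le\rho\|G_{\rm SPG}\|^2$. The theorem follows because each second moment is the variance plus $|\mu|^2$. ∎

### Noise Ratio – Gaussian Policy

**Lemma 1 (Gaussian Noise Ratio).** *Suppose that the policy is Gaussian, that $\|L_s\|_F^2\ge r\|L_s\|_{\rm op}^2$ at every state, and that the critic is quadric in the action. Then, for any baseline, the problem is in $\mathcal P(T,r+1)$.*

*Proof.* Fix a state and omit the factor $\gamma^t$. Write $\hat Q+b=c+\beta\cdot z+z^\top Bz$. Then $I_t=L\beta$ and

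$$
e_t=L(zz^\top-\mathrm{Id})\beta+Lz\,(c+z^\top Bz).
$$

The first term is even in $z$ and the second is odd, so they are orthogonal. By the formula for Gaussian fourth moments, the first has second moment $\|L\|_F^2|\beta|^2+|L\beta|^2\ge(r+1)|L\beta|^2$. Averaging over the state finishes the proof. ∎

We can always take $r=1$, and $r=d$ for isotropic policies. From here on, $\kappa=d+1$ unless stated otherwise.

### Bilinear Problems

Our episodic lower bounds come from a single family of problems.

**Definition 2 (Bilinear Problem).** The policy is $\mathcal N(\theta,\mathrm{Id}_d)$, evaluated at $\theta=0$. The state is the history $(x_0,a_0,\dots,x_t)$. Here $x_0\in\mathbb R^d$ may be random, each later $x_t\in\mathbb R^d$ is a function of $(x_0,a_0,\dots,a_{t-1})$, and all $x_t$ are square-integrable. The reward is $\gamma^{-t}x_t\cdot a_t$, the critic equals the reward, and the baseline is zero.

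Every reward has conditional mean zero, so $V=0$. The critic is therefore exact and linear in the action, and the baseline is the usual choice $-V$. We have

$$
g_t=a_t(a_t\cdot x_t),\qquad I_t=x_t,\qquad \mathbb E\big[|e_t|^2\mid\mathcal F_t\big]=\kappa|x_t|^2. \tag{3}
$$

Thus every bilinear problem is in $\mathcal P(T,\kappa)$. Also, $J(\theta)=\sum_t\theta\cdot\mathbb E_\theta x_t$. The map $\theta\mapsto\mathbb E_\theta x_t$ is continuous at zero because the likelihood ratio tends to one in $L^2$. Hence $\nabla J=\mu$.

The key example is the *depletion problem*, whose dynamics are

$$
x_{t+1}=x_t-\frac{a_t(a_t\cdot x_t)}{d+2}=x_t-\frac{g_t}{\kappa+1}. \tag{4}
$$

This is the error recursion of the least-mean-squares filter (Widrow and Hoff 1960). An unusually large $g_t$ uses up more of $x_t$ and leaves less for later terms, so SPG corrects its own errors.

**Lemma 2 (Depletion).** *In the depletion problem, $G_{\rm TPG}=(\kappa+1)\rho\,x_0=\mathbb E[G_{\rm SPG}\mid x_0]$, and*

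$$
\mathbb V[G_{\rm SPG}\mid x_0]=(\kappa+1)^2\rho(1-\rho)|x_0|^2,\qquad
\mathbb V[G_{\rm EPG}\mid x_0]=\kappa|x_0|^2\sum_{t<T}q^t\big(1-q^{T-1-t}\big)^2 .
$$

*Proof.* Condition on $x_0$. By (4), SPG telescopes to $G_{\rm SPG}=(\kappa+1)(x_0-x_T)$. We can also write (4) as $x_{t+1}=qx_t-e_t/(\kappa+1)$, so $x_T=q^Tx_0-C/(\kappa+1)$. This gives the formulas for $G_{\rm TPG}$ and the mean.

By (3),

$$
\|x_{t+1}\|^2=\Big(q^2+\frac{\kappa}{(\kappa+1)^2}\Big)\|x_t\|^2=q\|x_t\|^2 .
$$

Hence $\mathbb V[x_T]=(q^T-q^{2T})|x_0|^2$, which gives the variance of SPG. For EPG, use $G_{\rm EPG}=G_{\rm TPG}-\sum_t(1-q^{T-1-t})e_t$ and $\|e_t\|^2=\kappa q^t|x_0|^2$. ∎

For a fixed $x_0\neq0$, it follows that

$$
\mathbb V[G_{\rm EPG}]\,/\,\mathbb V[G_{\rm SPG}]\sim q^{1-T}\qquad\text{as }T\to\infty. \tag{5}
$$

So EPG can be exponentially worse than SPG even with an exact critic and analytic integration.

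### Optimality of Tapering

With a random start, the same example shows that no method can improve on Theorem 1.

**Theorem 2 (Optimal Guarantee).** *Consider estimators $W$ that observe $n$ independent trajectories and may know everything about the problem except its initial distribution. Let the suprema range over problems in $\mathcal P(T,d+1)$ with $\mathbb V[G_{\rm SPG}]>0$. For all $T,d,n\ge1$,*

$$
\inf_{W\ \rm unbiased}\ \sup\frac{\mathbb V[W]}{\mathbb V[G_{\rm SPG}]}=\frac{\rho}{n},\qquad\quad
\inf_{W}\ \sup\frac{\|W-\mu\|^2}{\mathbb V[G_{\rm SPG}]}=\frac{\rho}{(\sqrt n+\sqrt{1-\rho})^2}.
$$

*Both lower bounds already hold on depletion problems.*

*Proof.* Let $\bar G$ be the average of the $n$ TPG estimates. By Theorem 1, it achieves the first value. Let $c=\sqrt n/(\sqrt n+\sqrt{1-\rho})$, so that $(1-c)^2=c^2(1-\rho)/n$. Then $c\bar G$ achieves the second value, since

$$
\|c\bar G-\mu\|^2=\frac{c^2}{n}\Big(\mathbb V[G_{\rm TPG}]+(1-\rho)|\mu|^2\Big)\le\frac{c^2\rho}{n}\,\mathbb V[G_{\rm SPG}].
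$$

For the lower bounds, fix a unit vector $u$. Start the depletion problem at $x_0=\varepsilon u$, where the sign $\varepsilon\in\{-1,1\}$ has unknown mean $\eta$. With $M=(\kappa+1)\rho$, Lemma 2 gives

$$
\mu=\eta Mu,\qquad \mathbb V[G_{\rm SPG}]=\frac{M^2}{\rho}(1-\rho\eta^2). \tag{6}
$$

Given the $n$ signs, the law of the data does not depend on $\eta$. Thus $u\cdot W/M$ is a randomised estimator of $\eta$ from $n$ coin flips. If it is unbiased, the Cramér–Rao inequality bounds its variance at $\eta=0$ from below by $1/n$. Together with (6), this proves the first claim.

For the second claim, we adapt the argument of Hodges and Lehmann (1950). Give $(1+\eta)/2$ a Beta prior with both parameters equal to $\frac12\sqrt{n(1-\rho)}$. The posterior mean of $\eta$ is $c$ times the average sign, and its mean squared error at $\eta$ is

$$
\frac{c^2}{n}(1-\eta^2)+(1-c)^2\eta^2=\frac{c^2}{n}(1-\rho\eta^2).
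$$

The posterior mean minimises the average error under the prior, so every estimator has at least this error at some $\eta$. At that $\eta$, (6) gives $\|W-\mu\|^2\ge(c^2\rho/n)\,\mathbb V[G_{\rm SPG}]$. ∎

The guarantee is strong when $T\ll d$, since then $\rho\approx T/(d+2)$. When $T\gg d$, the guaranteed saving $q^T$ is exponentially small. Over an unbounded horizon, no unbiased estimator can guarantee any factor below one.

### Variance of EPG

We now find the corresponding guarantee for EPG. Let $\Lambda(T,d)$ be the supremum of $\mathbb V[G_{\rm EPG}]/\mathbb V[G_{\rm SPG}]$ over the problems in Theorem 2.

**Theorem 3 (Worst Case of EPG).**

*(i) If $T\le d/2+1$, then $\mathbb V[G_{\rm EPG}]<\mathbb V[G_{\rm SPG}]$ for every problem in $\mathcal P(T,d+1)$ whose action noise is not identically zero. If $T>d/2+2+\frac12\ln(d+1)$, some bilinear problem has $\mathbb V[G_{\rm EPG}]\ge\mathbb V[G_{\rm SPG}]>0$.*

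*(ii) If $d\to\infty$ and $T/d\to\tau\in(0,\infty)$, then $\Lambda(T,d)$ converges to the unique $\lambda>0$ satisfying*

$$
\frac{\ln\lambda-1+1/\lambda}{(1-1/\lambda)^2}=\tau, \tag{7}
$$

*where the left side is read as $1/2$ at $\lambda=1$.*

The supplement proves this by giving a criterion for every $T$ and $d$. For example, with $d=6$, EPG is guaranteed to help when $T\le5$ and can hurt from $T=6$. Table 1 compares the two estimators.

| $\tau=T/d$ | 0.1 | 0.5 | 1 | 2 | 5 | large $\tau$ |
|---|---|---|---|---|---|---|
| EPG, from (7) | 0.124 | 1 | 3.16 | 14.3 | 392 | $\sim e^{\tau+1}$ |
| TPG (optimal) | 0.095 | 0.393 | 0.632 | 0.865 | 0.993 | $1-e^{-\tau}$ |

*Table 1: Worst-case variance relative to SPG as $d\to\infty$.*

### The Cost of Larger Gains

TPG gives up some of EPG's gains on easy problems. In the *static problem*, the bilinear problem in which every $x_t$ equals a fixed unit vector $u$, we have $\mathbb V[G_{\rm SPG}]=\kappa T$ and $\mathbb V[G_{\rm EPG}]=0$. One might hope to keep half of this gain while losing only a constant factor elsewhere. The next theorem rules this out, even for nonlinear estimators.

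**Theorem 4 (Gain and Risk).** *Let $0\le\alpha<1$. Suppose that $W$ is computed from one trajectory, the policy and the critic, is unbiased on all bilinear problems, and has $\mathbb V[W]\le\alpha\mathbb V[G_{\rm SPG}]$ on the static problem. Then, for every integer $j$ with $\alpha T<j<T$, some bilinear problem has*

$$
\frac{\mathbb V[W]}{\mathbb V[G_{\rm SPG}]}\ge\Big(1-\sqrt{\alpha T/j}\Big)^2\big(q^{j-T}-1\big).
$$

*Conversely, let $k=\lceil(1-\alpha)T\rceil$. The estimator $G_{\rm SPG}-\sum_{t\ge T-k}e_t$ meets the hypotheses, and its variance is at most $(1+\sqrt\kappa)^2q^{-k}\,\mathbb V[G_{\rm SPG}]$ throughout $\mathcal P(T,\kappa)$.*

*Proof.* Let $\mathcal G=\sigma(a_0,\dots,a_{j-1})$. In the static problem, let $D=\sum_{t<j}e_t$, so that $\|D\|^2=\kappa j$. Define a *hard problem* that has $x_t=u$ for $t<j$, sets

$$
x_j=-\frac{D}{(\kappa+1)(1-q^{T-j})},
$$

and follows (4) afterwards. By Lemma 2, its last $T-j$ terms have conditional mean $-D$. Hence, in the hard problem,

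$$
\mathbb E[G_{\rm SPG}\mid\mathcal G]=ju,\qquad \mathbb V[G_{\rm SPG}]=\frac{\kappa j}{q^{j-T}-1}. \tag{8}
$$

For any event $B\in\mathcal G$, following the static dynamics on $B$ and the hard dynamics off $B$ defines another bilinear problem. All these problems share the same policy and critic. Unbiasedness on the combined problem and on the hard problem therefore gives

$$
\mathbb E_{\rm static}[\mathbf 1_B(W-G_{\rm SPG})]=-\mathbb E_{\rm hard}[\mathbf 1_{B^c}(W-G_{\rm SPG})]=\mathbb E_{\rm hard}[\mathbf 1_B(W-G_{\rm SPG})].
$$

So $f=\mathbb E[W-G_{\rm SPG}\mid\mathcal G]$ is the same mean-zero function in the static and hard problems.

In the static problem, $\mathbb E[W\mid\mathcal G]=Tu+D+f$, and thus $\|D+f\|^2\le\alpha\kappa T$. In the hard problem, it follows that

$$
\mathbb V[W]\ge\|f\|^2\ge\big(\sqrt{\kappa j}-\sqrt{\alpha\kappa T}\big)^2 .
$$

Dividing by the variance in (8) proves the lower bound.

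For the converse, the variance on the static problem is $\kappa(T-k)\le\alpha\kappa T$. In a general problem, let $v_t^2=\mathbb V[\sum_{i<t}g_i]$. Orthogonality and Definition 1 give

$$
v_{t+1}^2\ge\big(v_t-\|e_t\|/\sqrt\kappa\big)_+^2+\|e_t\|^2\ge\max\{qv_t^2,\ \|e_t\|^2\},
$$

where the bound $qv_t^2$ comes from minimising over $\|e_t\|$. Hence $\|e_t\|^2\le q^{-(T-1-t)}v_T^2$, and so $\sum_{t\ge T-k}\|e_t\|^2\le\kappa q^{-k}v_T^2$. The triangle inequality completes the proof. ∎

Taking $j=\lfloor\alpha T\rfloor+2$ shows that, for fixed $d$ and $\alpha$, the smallest possible worst-case ratio is $q^{-(1-\alpha)T}$ up to a factor polynomial in $T$. The converse with $\alpha=0$ shows that (5) has the exact order of EPG's worst case.

### Extension to Ergodic MDPs

The original lemma concerns infinite trajectories of an ergodic process. In that setting, a stationary start gives a sharp threshold on the discount.

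**Theorem 5 (Discount Threshold).** *Let $T=\infty$ and $\gamma<1$. Suppose that the process starts in an invariant distribution, with $\|e_0\|^2\ge\kappa\|I_0\|^2$ and $\|e_0\|>0$. If $\gamma^2<\kappa/(\kappa+4)$, then $\mathbb V[G_{\rm EPG}]<\mathbb V[G_{\rm SPG}]$.*

*If $\kappa=d+1$ and $\gamma^2>\kappa/(\kappa+4)$, there is such a problem with $\mathbb V[G_{\rm EPG}]>\mathbb V[G_{\rm SPG}]$. It is ergodic and has an isotropic Gaussian policy, an exact linear critic and nonzero action variance at every state.*

*Proof.* Write $\bar e_t=\gamma^{-t}e_t$, $\bar I_t=\gamma^{-t}I_t$, $\delta=\|e_0\|^2$ and $c_k=\langle\bar e_0,\bar I_k\rangle$. By stationarity, (1) becomes

$$
\mathbb V[G_{\rm SPG}]-\mathbb V[G_{\rm EPG}]=\frac{\delta+2\sum_{k\ge1}\gamma^kc_k}{1-\gamma^2}. \tag{9}
$$

The vectors $\bar e_0,\dots,\bar e_{n-1}$ are orthogonal, and $\langle\bar e_{n-k},\bar I_n\rangle=c_k$. Bessel's inequality gives $\sum_{k\le n}c_k^2\le\delta\|\bar I_n\|^2\le\delta^2/\kappa$ for every $n$. By Cauchy–Schwarz,

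$$
\Big|\sum_{k\ge1}\gamma^kc_k\Big|\le\frac{\delta\gamma}{\sqrt{\kappa(1-\gamma^2)}} .
$$

This is less than $\delta/2$ when $\gamma^2<\kappa/(\kappa+4)$, which proves the first claim.

Above the threshold, we can choose $c$ with $(1-\gamma^2)/(2\gamma)<c<\sqrt{(1-\gamma^2)/\kappa}$. Take the state space $\mathbb R^d\setminus\{0\}$, the policy $\mathcal N(\theta,\mathrm{Id})$ at $\theta=0$, the reward $x\cdot a$, a zero baseline and the dynamics

$$
x_{t+1}=\gamma x_t-c\,(a_ta_t^\top-\mathrm{Id})x_t+\xi_t,
$$

where the $\xi_t\sim\mathcal N(u,\mathrm{Id})$ are independent.

For two copies driven by the same $(a_t,\xi_t)$, the mean squared distance contracts by the factor $\gamma^2+c^2\kappa<1$ at each step. The chain therefore converges to a unique invariant law, which has a finite second moment. Its transition density is positive everywhere.

As before, $V=0$, the critic $x\cdot a$ is exact and $\bar I_t=x_t$. The action variance at $x$ is $\kappa|x|^2>0$. Since $x_{t+1}=\gamma x_t-c\bar e_t+\xi_t$, we have $c_k=-c\gamma^{k-1}\delta$. The numerator of (9) is thus $\delta\big(1-2c\gamma/(1-\gamma^2)\big)<0$. ∎

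This example meets all the hypotheses of the original lemma. For $d=6$, the threshold is $\gamma\approx0.80$. For $\gamma=0.99$, the guarantee requires $d\ge197$.

### Arbitrary Critics

Removing the assumption of a quadric critic changes only the constant.

**Corollary 1 (Arbitrary Critics).** *For isotropic Gaussian policies with $d\ge2$ and arbitrary critics, Theorems 1 and 2 hold with $\kappa=d-1$. The optimal factor is then $\rho=1-(1-1/d)^T$.*

*Proof.* Fix a state and let $A=\hat Q+b$. For any unit vector $v$, Cauchy–Schwarz gives

$$
\big(\mathbb E[(v\cdot z)A]\big)^2\le\mathbb E\Big[\frac{(v\cdot z)^2}{|z|^2}\Big]\,\mathbb E|zA|^2=\frac1d\,\mathbb E|zA|^2 .
$$

By isotropy, $\|I_t\|^2\le\|g_t\|^2/d$, so the noise ratio is at least $d-1$. This gives the upper bounds.

For the lower bounds, replace $x_t\cdot a_t$ in Definition 2 by $d\,(x_t\cdot a_t)/|a_t|^2$. This is integrable and odd in $a_t$, so the critic remains exact. Now $g_t=d\,a_t(a_t\cdot x_t)/|a_t|^2$, and the last two identities in (3) hold with $\kappa=d-1$. The proofs of Lemma 2 and Theorem 2 use only these identities and the dynamics $x_{t+1}=x_t-g_t/(\kappa+1)$. ∎

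## Conclusions

We showed that the best variance guarantee available to an unbiased estimator, relative to SPG, is exactly $1-q^T$, and that tapering the action noise attains it. EPG is guaranteed to help only when the horizon is short compared with the action dimension. Over long horizons, an unbiased single-trajectory estimator can obtain a constant-factor gain on easy problems only by accepting an exponential loss on others.

These are worst-case results. They do not say that EPG performs poorly on a particular benchmark, and they do not bear on its exploration strategy. Theorem 4 also leaves room for estimators that learn their weights from several trajectories, although Theorem 2 still limits what such estimators can guarantee.

## Supplement

To prove Theorem 3, we treat the search for a bad problem as an indefinite linear-quadratic control problem with multiplicative noise. We solve it by the standard method of completing squares (see Ait Rami, Chen and Zhou 2002), giving all the details below.

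## Proofs

Fix $\lambda>0$ and $\kappa=d+1$. Define

$$
h(p)=1-(\lambda-1)p,\qquad m(p)=\kappa\lambda(1-\lambda p)+(\lambda-1)h(p).
$$

Starting from $p_0=0$, iterate

$$
p_{k+1}=p_k+\frac{h(p_k)^2}{m(p_k)}
$$

until the first index $K=K(\lambda,\kappa)$ at which $\lambda p_K\ge1$ or $m(p_K)\le0$. On $[0,1/\lambda]$, the function $h$ lies between $1$ and $1/\lambda$, and $m$ is bounded. The increments are therefore bounded away from zero, so $K$ is finite.

**Lemma 3 (Horizon Criterion).** *If $T\le K$, every problem in $\mathcal P(T,\kappa)$ has $\mathbb V[G_{\rm EPG}]\le\lambda\mathbb V[G_{\rm SPG}]$, strictly unless all $e_t$ vanish. If $T>K$, some bilinear problem has $\mathbb V[G_{\rm EPG}]\ge\lambda\mathbb V[G_{\rm SPG}]>0$.*

*Proof.* Let $\tilde I_t=I_t-\mathbb EI_t$, and define the centred sums

$$
Y_t=\sum_{j<t}\tilde I_j,\qquad S_t=\sum_{j<t}(\tilde I_j+e_j),\qquad Z_t=\lambda S_t-Y_t .
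$$

Let $B_t=\lambda\|S_t\|^2-\|Y_t\|^2$, so that $B_T=\lambda\mathbb V[G_{\rm SPG}]-\mathbb V[G_{\rm EPG}]$. By orthogonality,

$$
\begin{aligned}
B_{t+1}-B_t&=2\langle Z_t,\tilde I_t\rangle+(\lambda-1)\|\tilde I_t\|^2+\lambda\|e_t\|^2,\\
\|Z_{t+1}\|^2-\|Z_t\|^2&=2(\lambda-1)\langle Z_t,\tilde I_t\rangle+(\lambda-1)^2\|\tilde I_t\|^2+\lambda^2\|e_t\|^2 .
\end{aligned}
$$

Suppose that $T\le K+1$. Set $\Phi_0=0$ and $\Phi_t=B_t-p_{T-t}\|Z_t\|^2$ for $t\ge1$, so that $\Phi_T=B_T$. Writing $p=p_{T-1-t}$, the two identities give

$$
\Phi_{t+1}-\Phi_t=m(p)\Big\|\tilde I_t+\frac{h(p)}{m(p)}Z_t\Big\|^2+\lambda(1-\lambda p)\big(\|e_t\|^2-\kappa\|\tilde I_t\|^2\big). \tag{10}
$$

At $t=0$ we have $Z_0=0$, and the first term is read as $m(p)\|\tilde I_0\|^2$.

If $T\le K$, both terms of (10) are nonnegative, since centring does not increase the norm. Hence $B_T\ge0$. If $B_T=0$, every term vanishes. Then $Z_t=0$ forces $\tilde I_t=0$, $e_t=0$ and $Z_{t+1}=0$. By induction, all $e_t$ vanish.

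If $T>K$, it suffices to treat $T=K+1$, since we can append steps with $x_t=0$. Fix a unit vector $u$ and choose $x_0$ as follows.

- If $\lambda p_K\ge1$, let $x_0=u$. Then $\tilde I_0=0$, so (10) is nonpositive at $t=0$.
- Otherwise $m(p_K)\le0$. Let $x_0=\pm u$ with equal probability. Then $\|e_0\|^2=\kappa\|\tilde I_0\|^2$, so (10) is again nonpositive at $t=0$.

For $t\ge1$, let $x_t=-h(p)Z_t/m(p)$ with $p=p_{T-1-t}$. This is square-integrable and has mean zero, so $\tilde I_t=x_t$. By (3), both terms of (10) vanish. Therefore $B_T\le0$.

Finally, if $\mathbb V[G_{\rm SPG}]$ were zero, Theorem 1 would give $\mathbb V[G_{\rm TPG}]=0$ and hence $C=0$. This is impossible because $\|e_0\|>0$. ∎

**Proof of Theorem 3(i).** Take $\lambda=1$ and let $z_k=\sqrt\kappa\,(1-p_k)$. Then $z_0^2=\kappa$ and $z_{k+1}=z_k-1/z_k$. Since $K$ is the first index with $z_K\le0$, we have $0<z_{K-1}\le1$ and $z_k>1$ for $k\le K-2$. Squaring the recursion and summing gives

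$$
\kappa-z_{K-1}^2=\sum_{k=0}^{K-2}\big(2-z_k^{-2}\big).
$$

Thus $\kappa-1\le2(K-1)$, that is, $K\ge d/2+1$.

Each summand exceeds one, so $z_{K-1-j}^2\ge j$ for $1\le j\le K-1$, and in particular $K-1\le\kappa$. Consequently,

$$
2(K-1)\le\kappa+\sum_{j=1}^{K-1}\frac1j\le\kappa+1+\ln\kappa ,
$$

that is, $K\le d/2+2+\frac12\ln(d+1)$. Both claims now follow from Lemma 3. ∎

**Proof of Theorem 3(ii).** Fix $\lambda$ and let $\kappa\to\infty$. In the variable $v=\lambda p$, we have $h=1-v+v/\lambda$. Each step before $K$ increases $v$ by

$$
\frac{h^2}{\kappa(1-v)+(\lambda-1)h/\lambda}.
$$

Fix $\epsilon\in(0,1)$. For large $\kappa$, the iteration cannot stop while $v\le1-\epsilon$, and in that range its steps are $(1+o(1))\,h^2/(\kappa(1-v))$ uniformly. The number of these steps, divided by $\kappa$, is therefore asymptotic to a Riemann sum for $\int_0^{1-\epsilon}(1-v)h^{-2}\,dv$.

Each remaining step has size at least $c_\lambda/(\kappa\epsilon+1)$, for a constant $c_\lambda>0$. These steps start within an interval of length $\epsilon$, so there are $O(\kappa\epsilon^2+1)$ of them. Letting $\epsilon\to0$ gives

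$$
\frac{K(\lambda,\kappa)}{\kappa}\longrightarrow\psi(\lambda):=\int_0^1\frac{1-v}{(1-v+v/\lambda)^2}\,dv .
$$

Evaluating the integral gives the left side of (7). The function $\psi$ is continuous and strictly increasing, with limits $0$ and $\infty$, so (7) has a unique solution $\lambda^*$.

If $\lambda>\lambda^*$, then eventually $T\le K(\lambda,\kappa)$, and Lemma 3 gives $\Lambda(T,d)\le\lambda$. If $\lambda<\lambda^*$, then eventually $T>K(\lambda,\kappa)$, and Lemma 3 gives $\Lambda(T,d)\ge\lambda$. Hence $\Lambda(T,d)\to\lambda^*$. ∎
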